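# Group Testing Against Strategic Idlers in Collaborative Crowdsourcing

Claude

*Autonomous unpublished manuscript*

## Abstract

Group testing can separate workers from idlers in collaborative crowdsourcing if every participant behaves the same way in every task. We remove this assumption. Up to a fixed fraction $p$ of the $N$ participants collude and decide, task by task, whether to spoil their team's work. Teams have exactly $g$ members, each participant takes at most one task per round in expectation, and only noisy team outcomes are observed. We ask how many rounds the requester needs to obtain a $1-\varepsilon$ fraction of the output she would get by employing exactly the workers.

The answer depends on whether idlers can see who their teammates are. Suppose $s$ workers are trusted in advance, let $\ell=\ln(N/s)$, and let $C$ be a large constant. With open rosters, the answer is $(1-p)^{-g}$ up to factors polynomial in $g$, provided $N\ge Cg^2\max\{s,1\}$. With hidden rosters it is $\Theta(g^2\ell)$, provided $C\le \ell\le g$ and $s\ge g\ell^2$. With hidden rosters and nobody trusted, $O(g^6)$ rounds suffice once $N\ge Cg(1-p)^{-g}$.

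## Introduction

When a team writes an article or translates a book, the requester can grade the product but usually cannot tell who did the work. Ojha and Talukdar (2016) proposed treating each team task as a group test, so that workers and idlers can be told apart by the records of their teams. Their motivation is that participants are strategic and know that their effort is invisible. Their analysis, however, needs each participant to keep one status throughout. They identify this as a limitation and leave participants who switch between working and idling to future work.

Switching undermines the basic inference of group testing, that a good outcome clears a team. Suppose that outcomes are noiseless, that idlers always spoil their tasks, and that the requester knows $s\ge g$ workers. She can test each newcomer alongside $g-1$ known workers. The known set then grows by a factor of $1+\Omega(1/g)$ per round, and all $N$ participants are classified in $O(g\ln(N/s))$ rounds. A strategic idler defeats this scheme by working during his audition and idling afterwards. No finite record can certify a worker. Choosing teams at random does not help either, since a team of $g$ strangers is exponentially unlikely to be free of idlers.

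The requester can still ask for what identification was meant to deliver: nearly all workers should be employed, nearly all the time, in teams that succeed. We determine how long this takes, and find that it depends on whether an idler can see which workers are in his current team. Below, $p$ bounds the fraction of idlers and $C$ is a constant.

Our contributions are the following.

- **Hidden rosters.** We give an algorithm, Ladder, that withstands arbitrary adaptive collusion, and a lower bound for all algorithms. With $\ell=\ln(N/s)$, they show that $\Theta(g^2\ell)$ rounds are necessary and sufficient when $C\le\ell\le g$ and $s\ge g\ell^2$ (Theorems 1 and 2). Ladder's guarantee holds for each worker outside the trusted set individually.
- **Open rosters.** For large $g$, exponentially many rounds are necessary, even if a small constant fraction of the crowd is trusted. When $N\ge Cg^2\max\{s,1\}$, the number is $(1-p)^{-g}$ up to polynomial factors in $g$ (Theorem 3).
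- **No prior knowledge.** If $N\ge Cg(1-p)^{-g}$, hidden rosters allow $O(g^6)$ rounds with no trusted worker at all (Theorem 4). The exponential separation therefore needs no knowledge of any individual.

We first review related work and define the model. We then treat hidden rosters, open rosters and crowds with no trusted workers. Complete proofs are in the Appendix.

## Related Work

**Group Testing** with random noise is well understood in many regimes (Atia and Saligrama 2012; Coja-Oghlan et al. 2024), as are several forms of subset recovery (Sharma and Murthy 2013; McMorrow and Scarlett 2025). Jain, Cardone, and Mohajer (2023) consider unreliable workers who misbehave at random. In these models the defective items do not react to the tests. Our use of a small seed whose reliability propagates along a chain is reminiscent of the spatial coupling used by Coja-Oghlan et al. There, decoded items stay decoded. Here, any of them may turn bad later.

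**Learning to Form Teams** from group outcomes has been studied for pairs by Eppstein, Goodrich, and Hirschberg (2013), Johari et al. (2018), and Eichhorn, Banerjee, and Kempe (2022). The last of these allows an adversary to choose types adaptively, but each participant must act consistently with one type. Christiano (2014) handles malicious users in pairwise interactions. Work on moral hazard in teams (Holmström 1982; Babaioff, Feldman, and Nisan 2006) assumes that agents respond to incentives. We make no assumption about what idlers want.

**Traitor Tracing** is technically the closest subject. Comparing a chain of hybrids goes back to Boneh and Shaw (1998). Randomly biased tests with reweighted scores, and smooth coalition strategies that force a quadratic cost, are due to Tardos (2008). Adaptive schemes, including the removal of users whose scores cross a threshold, were developed by Fiat and Tassa (2001), Laarhoven et al. (2013), and Steinke and Ullman (2015). Laarhoven (2013) applies such scores to group testing. We use all of these ideas.

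Those schemes control the size of the tested sets and can make them small enough to avoid the coalition. With a fixed team size, only the few trusted workers provide such a baseline, and testing everybody against them takes time proportional to $N/s$. The new ingredients here are the ladder of untrusted pools, the promotion rule that makes its cost linear in its height, and a lower bound on how fast trust can spread. To our knowledge, no earlier bounds were known for large fixed-size teams with strategic members.

## Problem Formulation

**Motivating Problem:** A journal editor hires $N$ writers, and each article needs $g$ of them. A few writers may be her own staff. Some of the others idle whenever it suits them and share what they learn. She can display the list of co-authors in the shared editor, or she can give everyone a new pseudonym for each article. She wants as many good articles as the diligent writers could have produced on their own.

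**Notations:** Fix $p,\varepsilon\in(0,1)$ and $q\in[0,1)$, and put $h=1-p$. The positive constants $c$ and $C$ depend only on $p,q,\varepsilon$. The participants are split into $W$ *workers* and at most $pN$ *idlers*. The requester knows $s\ge0$ of the workers, called the *staff*. We write $\ell=\ln(N/s)$, with $\ell=\infty$ if $s=0$. A *team* is a set of exactly $g\ge2$ participants.

There are $T$ rounds. The requester divides each round into $J$ steps, for any $J\ge1$ she likes. In each step she draws a list of teams, possibly empty, and gives each team a task. She must obey the **workload rule**: given the past, the expected number of listed teams containing any given participant is at most $1/J$. Forming disjoint teams once per round is a special case.

**Strategic Idlers:** The idlers jointly decide which of the teams containing an idler to *spoil*. They cannot spoil other teams. The requester observes $Y=1$ (unsatisfactory) for each spoiled team. An unspoiled team yields $Y=1$ independently with probability $q$, and $Y=0$ (satisfactory) otherwise.

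The idlers know one another, the requester's algorithm and the entire past, including past rosters and her past random choices. The two models differ only in what they see of the current step.

- With **open rosters**, they see the members of each team.
- With **hidden rosters**, they see only the set of idlers in each team.

The dilution noise of Ojha and Talukdar, in which each idler goes unnoticed with a fixed probability, is one particular strategy in either model.

**Objective:** Let $U$ be the number of satisfactory tasks. A requester who knows the workers can achieve $\mathbb E U=(1-q)WT/g$, and no more is possible if idlers always spoil. The *warm-up time* is the least $T_0$ such that, for every $T\ge T_0$, some algorithm guarantees
$$\mathbb E U\ \ge\ (1-\varepsilon)(1-q)\,WT/g \tag{1}$$
against every set of at most $pN$ idlers and every strategy. We denote it by $T_{\rm hid}$ or $T_{\rm open}$.

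## Team Formation with Hidden Rosters

### Upper Bound

The **Ladder** algorithm divides the participants outside the staff into pools $P_1,\dots,P_L$ of geometrically increasing size. The last pool holds almost everybody and does almost all of the work. Each pool is tested in mixed teams with its neighbours, with the staff acting as pool $0$. A staff team fails with probability $q$. If teams from $P_L$ fail more often, the failure probability must rise somewhere along the ladder. The scores are designed so that any such rise is charged to idlers, while each worker's score is a martingale.

No pool is assumed to be clean. At regular intervals, each pool is replaced by a sample from the next larger one, biased towards low scores. A cohort of participants therefore travels along the whole ladder, and it has a single budget of misbehaviour for the entire trip.

**Steps involved in Ladder:** Let $\beta$ be a large integer constant. Put $n_k=N\beta^{k-L}$, where $L$ is the largest integer for which $n_1\ge\max\{s,g\ell^2\}$. Set
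$$B=\beta^2g,\qquad M_k=\beta^3g\,n_k,\qquad \tau=\big\lceil\beta^6g(g+\ell)\max\{1,g\ell^2/s\}\big\rceil,$$
and take any $J\ge N$. Let $\pi_i$ be the probability distribution on $\{1,\dots,g\}$ proportional to $i^{-1/2}$. A *link* is an ordered pair $(k,k')$ with $1\le k\le L$, $0\le k'\le L$ and $|k-k'|=1$. Its sign is $\sigma=k-k'$.

The set of *active* members of $P_k$ is $A_k$, and $A_0$ is the staff. Seats drawn from $A_k$, for $k\ge1$, are drawn independently and uniformly. Repeated draws, and seats assigned to the staff, are filled by a uniformly random set of staff members. Thus every team has $g$ distinct members, and its idlers are exactly the idlers drawn.

---

**Algorithm 1** Ladder (one run)

1. Independently, put each participant outside the staff into $P_k$ with probability $\beta^{k-L}$ for each $k<L$, and otherwise into $P_L$.
2. Repeat (a)–(d) for $L$ epochs of $\tau$ rounds each.

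   **(a) Reset.** Set all scores $S_j$ to $0$ and make everybody active.

   **(b) Commission.** Before each step, halt the run if $|A_k|<hn_k/4$ for some $k\ge1$. Otherwise commission at most one task, as follows.
   - *Production*, with probability $(1-1/\beta)|A_L|/(gJ)$. Draw all seats from $A_L$.
   - *Test* on a link $(k,k')$, with probability $M_k/(\tau J)$ for each link. Draw $i\sim\pi$, then $i$ seats from $A_k$ and $g-i$ from $A_{k'}$. For each of the $i$ seats, add $\sigma Y/(i\pi_i)$ to the score of the participant drawn for it.
   - *Control* on a link $(k,k')$, with probability $M_1/(\tau J)$ for each link. Draw $i\sim\pi$, then $i-1$ seats from $A_k$, one from the staff and $g-i$ from $A_{k'}$. Subtract $\sigma YM_k/(M_1\pi_i|A_k|)$ from the score of every member of $A_k$.

   **(c) Suspend.** As soon as $|S_j|>B/2$, make $j$ inactive for the rest of the epoch. His score stays frozen.

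   **(d) Promote.** At the end of the epoch, for each $k\ge2$, form the new $P_{k-1}$ by including each $j\in P_k$ independently with probability $(1-S_j/B)/\beta$. All remaining participants outside the staff form the new $P_L$.

---

All three kinds of task are real tasks, and the idlers are not told which kind they face.

**Theorem 1.** *If $g\le s\le N/C$, then*
$$T_{\rm hid}\ \le\ Cg^2\ell\,\Big(1+\frac{\ell}{g}\Big)\Big(1+\frac{g\ell^2}{s}\Big).$$
*For every $T$ at least the right-hand side, repeated runs of Ladder give each worker outside the staff at least $(1-\varepsilon)(1-q)T$ satisfactory tasks in expectation.*

The proof uses the potential $\sum_k|P_k|/n_k$. Spoiling production tasks forces this potential down, and it is replenished by at most one unit per epoch. A single trusted team ($s=g$) already gives a bound of $O(g^2\ln^4N)$.

### Lower Bound

**Theorem 2.** *If $g\ge C$ and $0\le s\le N/C$, then $T_{\rm hid}\ge cg^2\min\{\ell,g\}$.*

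The idlers spoil with a probability that depends smoothly on how many of them are in the team. Only teams with unusually few idlers then reveal anything, and each reveals $O(1/g)$ nats on average. Assembling such a team takes $\Omega(g)$ nats of knowledge. The requester's knowledge therefore needs $\Omega(g^2)$ rounds to double.

**Corollary.** *If $C\le\ell\le g$ and $s\ge g\ell^2$, then $T_{\rm hid}=\Theta\big(g^2\ln(N/s)\big)$.*

## Team Formation with Open Rosters

**Theorem 3.**

(a) *If $g\ge C$ and $s\le N/C$, then $T_{\rm open}\ge e^{cg}$.*

(b) *If $N\ge Cg^2\max\{s,1\}$, then $c\,g^{-2}h^{-g}\le T_{\rm open}\le C\,h^{-g}\ln g$.*

For the lower bounds, an idler works when he sees enough proven workers in his team, and spoils the task otherwise. He passes every supervised audition, so trust cannot spread. This strategy uses only the public record and needs no collusion. The upper bound comes from trying a long list of random teams.

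For example, with $s=g^3$ and $N=g^{10}$, hiding the rosters reduces the warm-up time from $(1-p)^{-g}g^{\pm O(1)}$ to $\Theta(g^2\ln g)$.

## Team Formation without Trusted Workers

In a large crowd, some random team consists entirely of workers, although the requester cannot recognize it. She can let many candidate teams each act as the staff of its own ladder, and shift the crowd towards the ladders that produce the most.

**Theorem 4.** *If $s=0$ and $N\ge Cg\,h^{-g}$, then $T_{\rm hid}\le Cg^6$.*

For the same crowds and large $g$, Theorem 2 gives $T_{\rm hid}\ge cg^3$, while Theorem 3 gives $T_{\rm open}\ge cg^{-2}h^{-g}$.

## Discussion on Relevance and Limitations

**Relevance for Payments and Changing Crowds:** Theorem 1 supports a simple payment rule: pay a fixed fee to each member of a satisfactory team. Nobody is paid for a spoiled task. In expectation, each worker outside the staff earns nearly what he would in a crowd without idlers. The guarantee for one run uses only behaviour during that run. The set of workers may therefore change between runs, as long as it contains the staff and at least $hN$ participants.

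**Limitations of these results:** The lower bounds apply to disjoint teams in each round, but the algorithms use the freedom to meet workloads in expectation. We have not proved the upper bounds for strictly disjoint teams. Theorems 1 and 2 match only in the range of the Corollary, and without staff the exponent of $g$ is only located between 3 and 6. Workers are assumed to be interchangeable, so complementary skills are not modelled. The constants are large, and we report no experiments.

## Conclusion

Strategic idlers cannot be reliably identified, but a requester who sees only group outcomes can still obtain almost the full output of her workers. With hidden rosters and a small trusted staff, the optimal time to do so grows as $g^2\ln(N/s)$ in the range of the Corollary. With open rosters it is exponential in $g$. The exact exponent for crowds with no trusted members remains open.

## Appendix

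### Analysis of Ladder

In this part, $O(\cdot)$ hides factors depending only on $p$, and $\beta$ is sufficiently large. We take $C\ge e^\beta$, so that $\ell\ge\beta$ and $s\le N/\beta$. Since $g\ell^2\le se^\ell=N$, we have $L\ge1$. The choice of $L$ also gives
$$L\le\ell,\qquad g\ell^2\le n_1<\beta\max\{s,g\ell^2\}. \tag{2}$$
From $\sum_{i\le g}i^{-1/2}\le2\sqrt g$ we get $1/\pi_i\le2\sqrt{ig}$, and hence
$$\frac1{\pi_i}\le2g,\qquad\sum_i\frac1{\pi_i}\le2g^2,\qquad\sum_i\frac1{i\pi_i}\le4g. \tag{3}$$

A step is *live* if the run has not halted. In a live step, $|A_k|\ge hn_k/4\ge g$ for all $k\ge1$. After a halt we freeze the scores for the rest of the epoch. For the analysis only, we then let resets and promotions continue with no tasks.

**Lemma 1.** *Whatever the participants do, Ladder is well defined and obeys the workload rule.*

*Proof.* A test changes a score by at most $1/\pi_i\le2g$. A control changes it by at most $2gn_k/(n_1|A_k|)\le8/(h\ell^2)\le2g$. Thus $|S_j|\le B/2+2g\le B$, and the promotion probabilities lie in $[0,2/\beta]$.

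Define the *rate* of a kind of task as $\tau J$ times its probability in a step. Tests and controls have total rate at most $4\sum_kM_k\le8\beta^3gN$. As $\tau\ge\beta^6g^2$ and $J\ge N$, their total probability is at most $1/2$. Production also has probability at most $1/2$.

For $k\ge1$, the tests and controls that draw from $A_k$ have total rate at most $(\beta+7)M_k\le2\beta M_k$. Each draws a given member with probability at most $4g/(hn_k)$. His load from them in one step is therefore at most $8\beta^4g^2/(h\tau J)\le1/(\beta J)$. Production adds at most $(1-1/\beta)/J$.

It remains to consider the staff. Seats assigned to them have total rate at most $2(g+L)M_1$. Drawing at most $g$ seats from $A_k$ creates at most $g^2/(2|A_k|)$ repeats in expectation. Repeats in tests and controls thus have total rate $O(L\beta^4g^3)$. By (2), the two rates together are $O(\beta^4g(g+\ell)\max\{s,g\ell^2\})$, which is at most $s\tau/2$. Production creates at most $g/(2J)\le s/(2J)$ repeats per step in expectation. So at most $s/J$ staff seats are needed per step in expectation, and they are shared uniformly. □

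Fix a live step and condition on the past. Because rosters are hidden, the probability that the task is unsatisfactory is a function $f(Z)$ of the set $Z$ of idlers drawn. The same function applies to all kinds of task, and $f\ge q=f(\emptyset)$. Let $F$ be the failure probability of a production task. Write $\Delta$ for the change during the step, and $S(P)=\sum_{j\in P}S_j$.

**Lemma 2.** *Given the past, $\mathbb E\Delta S_j=0$ for every worker $j$, and*
$$\sum_{k=1}^L\frac{\mathbb E\Delta S(P_k)}{n_k}=\frac{\beta^3g}{\tau J}\,(F-q).$$

*Proof.* For a link $(k,k')$, let $a_i$ and $b_i$ be the failure probabilities of its test and its control with parameter $i$. Let $j\in A_k$ be a worker. Given that a particular seat of the test draws $j$, the set of idlers has the same law as in the control. The test therefore contributes
$$\frac{M_k}{\tau J}\sum_i\pi_i\cdot\frac{i}{|A_k|}\cdot\frac{\sigma b_i}{i\pi_i}=\frac{\sigma M_k}{\tau J|A_k|}\sum_ib_i$$
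to $\mathbb E\Delta S_j$. The control contributes exactly the negative of this. Inactive scores do not change, so the first claim follows.

The same link contributes $\sigma M_k\,e(k,k')/(\tau J)$ to $\mathbb E\Delta S(P_k)$, where $e(k,k')=\sum_i(a_i-b_i)$. Fix $k\ge1$. Let $\phi_i$ be the failure probability with $i$ seats from $A_k$ and $g-i$ from $A_{k-1}$. Let $\psi_i$ be the failure probability with $i-1$ seats from $A_k$, one from the staff and $g-i$ from $A_{k-1}$. Then
$$e(k,k-1)=\sum_{i=1}^g(\phi_i-\psi_i),\qquad e(k-1,k)=\sum_{i=1}^g(\phi_{i-1}-\psi_i).$$
For $k=1$ we have $\phi_{i-1}=\psi_i$, so the second identity holds with the convention $e(0,1)=0$.

Let $F_k$ be the failure probability of a team drawn entirely from $A_k$. Subtracting gives $e(k,k-1)-e(k-1,k)=F_k-F_{k-1}$. The sum of $\sigma e(k,k')$ over all links is therefore $F_L-F_0=F-q$. Finally, $M_k/n_k=\beta^3g$. □

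**Lemma 3.** $\ \mathbb E\sum_{\text{live steps}}(F-q)\le 2L\tau J/\beta$.

*Proof.* Let $\Phi=\sum_k|P_k|/n_k$. Initially $\mathbb E\Phi\le L$. Condition on the end of an epoch, and mark the new pools by primes. For $k\ge2$,
$$\mathbb E\,\frac{|P'_{k-1}|}{n_{k-1}}=\frac{|P_k|-S(P_k)/B}{n_k}.$$
For $k=1$ the right-hand side is nonnegative. Also $|P'_L|\le n_L$. Hence
$$\mathbb E\Phi'\le\Phi+1-\sum_k\frac{S(P_k)}{Bn_k}.$$
Since $\Phi\ge0$, the expectation of $\sum_kS(P_k)/n_k$, summed over the $L$ epochs, is at most $2LB$. Now apply Lemma 2 and $B=\beta^2g$. □

**Lemma 4.** *With probability $1-O(1/\beta)$, every $A_k$ with $k\ge1$ contains at least $hn_k/4$ workers throughout the run, and the run does not halt. At any fixed step, any fixed worker outside the staff lies in $A_L$ with probability $1-O(1/\beta)$.*

*Proof.* We begin with two second-moment bounds for a live step. Let $a=|A_k|$ and $j\in A_k$. In a test, the number of times $j$ is drawn for the $i$ scored seats is binomial, with second moment at most $2i/a$. There are at most two links $(k,k')$, so (2) and (3) give
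$$\tau J\,\mathbb E(\Delta S_j)^2\le2\Big[\frac{2M_k}{a}\sum_i\frac1{i\pi_i}+\frac{M_k^2}{M_1a^2}\sum_i\frac1{\pi_i}\Big]=O(\beta^3g^2)=O(B^2/\beta). \tag{4}$$
Next, let $D_k=\sum_{j\in P_k}|\Delta S_j|$. It is at most $1/\pi_i$ in a test and at most $M_k/(M_1\pi_i)$ in a control. Therefore
$$\tau J\,\mathbb ED_k^2\le4g^2\Big(M_k+\frac{M_k^2}{M_1}\Big)\le\frac{8B^2n_k^2}{\beta\ell^2}. \tag{5}$$

*Workers in each pool.* A *cohort* is an initial pool or a new $P_L$, followed through its promotions. There are at most $2\ell$ cohorts. For a cohort occupying $P_k$, let $V$ be its number of workers divided by $n_k$.

By Lemma 2, $V$ is a martingale from epoch to epoch, and $\mathbb EV\le1$. By (5), the scores contribute at most $8/(\beta\ell^2)$ to the variance of one increment. Promotion into $P_{k-1}$ contributes at most $2/n_{k-1}$.

Let $w\in[h-1/\beta,1]$ be the number of workers outside the staff, divided by $N$. For an initial pool with $k<L$, we start the martingale at $w$ and count the initial draw as an increment of variance at most $1/n_1$. For other cohorts, we start it at the value it has when the cohort is created.

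The total variance over a cohort's life is at most $8L/(\beta\ell^2)+5/n_1=O(1/(\beta\ell))$. By Kolmogorov's inequality and a union bound, with probability $1-O(1/\beta)$ no cohort moves more than $h/8$ from its starting value. On this event all values of $V$ are at most $2$. Every $P_L$ therefore starts with $V\ge w-2/(\beta-1)\ge5h/8$. Hence every pool $P_k$ always contains between $hn_k/2$ and $2n_k$ workers.

*Suspended workers.* Fix an epoch and a pool, and let $Q$ be the sum of $S_j^2$ over its workers. Split $Q$ into its predictable part and a martingale. By Lemma 2 and (4), the predictable part is $O(B^2/\beta)$ per worker. Since $|\Delta Q|\le2BD_k$, inequality (5) bounds the variance of the martingale by $32B^4n_k^2/(\beta\ell^2)$. By Chebyshev's inequality, the martingale ends the epoch above $hB^2n_k/32$ with probability $O(1/(\beta\ell^2))$.

There are at most $\ell^2$ choices of epoch and pool. So with probability $1-O(1/\beta)$, the event of the previous part holds and every epoch ends with $Q\le hB^2n_k/16$ in every pool. A suspended worker contributes more than $B^2/4$ to $Q$, so at most $hn_k/4$ workers of $P_k$ are suspended. This leaves at least $hn_k/4$ active workers at all times, which rules out a halt.

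*A fixed worker.* Induction over epochs gives $\mathbb P(j\in P_k)\le(2/\beta)^{L-k}$ for $k<L$. By Lemma 2 and (4), the probability that $j$ is suspended in a given epoch is at most $4\mathbb ES_j^2/B^2=O(1/\beta)$. □

**Proof of Theorem 1.** Fix a worker $j$ outside the staff. Call a step *good* if it is live, $j\in A_L$, and $A_L$ contains at least $hN/4$ workers. This is determined by the past. By Lemma 4, each step is good with probability $1-O(1/\beta)$.

In a good step, put $a=|A_L|$. Let $b$ be the failure probability of a production task given that its first seat draws a worker. That event has probability at least $h/4$, and $f\ge q$. Hence $b-q\le4(F-q)/h$.

A production task draws $j$ with probability at least $(g/a)(1-g/a)$, and $g/a=O(1/\beta)$. By a union bound over seats, it draws $j$ and is satisfactory with probability at least
$$(1-q)\frac ga\Big(1-\frac ga\Big)-\frac ga(b-q).$$
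Multiplying by the probability of production, $j$ takes part in a satisfactory task in this step with probability at least
$$\frac1J\Big[1-q-O(1/\beta)-\frac4h(F-q)\Big].$$
Sum over the good steps and apply Lemma 3. In one run of $L\tau$ rounds, $j$ has at least $(1-q-O(1/\beta))L\tau$ satisfactory tasks in expectation.

Choose $\beta$ so that this is at least $(1-\varepsilon/3)(1-q)L\tau$, and so that $s\le\varepsilon W/3$. If $T\ge3L\tau/\varepsilon$, complete runs cover at least $(1-\varepsilon/3)T$ rounds. This proves the individual guarantee. Summing over the $W-s$ workers outside the staff and dividing by $g$ gives (1). By (2), $3L\tau/\varepsilon$ is within the stated bound. □

### Proofs of the Lower Bounds

Make each participant outside the staff an idler independently with probability $p'<p$. By Markov's inequality, there are at most $pN$ idlers with probability at least $1-p'/p$. An algorithm satisfying (1) must therefore have, under this prior,
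$$\mathbb EU\ge(1-p'/p)\,c_1NT/g,\qquad\text{where } c_1=(1-\varepsilon)(1-q)h. \tag{6}$$

**Proof of Theorem 2.** Take $p'=p/2$ and $z_0=\lfloor pg/8\rfloor$. The idlers leave a team with $z$ idlers unspoiled with probability
$$\alpha(z)=\cos^2\!\big(\pi z/(2z_0)\big)\ \text{ for } z\le z_0,\qquad\alpha(z)=0\ \text{ for } z>z_0,$$
independently across teams. Call a team *light* if $z\le z_0$. Only light teams can be satisfactory.

Let $X$ be the vector of types and $\mu$ its prior. Let $H_t$ record the requester's random choices, the teams, which teams were spoiled, and the noise in the first $t$ steps. Put $I_t=I(X;H_t)$. Let $\Lambda_t$ be the expected number of light teams in these steps.

*Light teams reveal little.* Since the types are independent, $I_t\le\sum_jI(X_j;H_t\mid X_{-j})$. The $j$th term is at most the expected relative entropy from the law of $H_t$ given $X$ to any reference law that depends only on $X_{-j}$.

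As the reference, use the same process with one change. A team containing $j$ and $z$ other idlers is left unspoiled with probability $\bar\alpha=(\alpha(z)+\alpha(z+1))/2$. By the chain rule, the relative entropy is an expected sum over the teams containing $j$.

A team with $z\ge z_0$ contributes zero. Any other team is light. For such a team, write $\alpha(z)=\cos^2u$ and $\alpha(z+1)=\cos^2v$, with $v-u=\pi/(2z_0)$. Bounding relative entropy by $\chi^2$-divergence, the team contributes at most
$$\frac{(\alpha(z)-\alpha(z+1))^2}{4\bar\alpha(1-\bar\alpha)}=\frac{\sin^2(u+v)\sin^2(v-u)}{(\cos^2u+\cos^2v)(\sin^2u+\sin^2v)}\le\Big(\frac{\pi}{2z_0}\Big)^2.$$
The last step uses Cauchy–Schwarz in the denominator. Summing over $j$ gives
$$I_t\le g\big(\pi/(2z_0)\big)^2\Lambda_t. \tag{7}$$

*Light teams require information.* Condition on $H_t$, and let $\nu$ be the posterior of $X$. The next list of teams is conditionally independent of $X$. Let $x_G$ be the expected multiplicity of team $G$ in that list. The workload rule gives $\sum_{G\ni j}x_G\le1/J$. Hence $\sum_Gx_G\le N/(gJ)$, and teams with more than $g/2$ staff members have total weight at most $2s/(gJ)$.

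Put $\lambda=pg/64$. Under the prior, every other team has at least $pg/4$ idlers in expectation. By the Chernoff bound it is light with probability at most $e^{-2\lambda}$. The Donsker–Varadhan inequality, applied to $\lambda\mathbf 1\{G\text{ is light}\}$, then gives
$$\lambda\,\nu(G\text{ is light})\le D(\nu_G\|\mu_G)+e^{-\lambda},$$
where the subscript denotes the marginal on $G$.

We also use Shearer's inequality for relative entropy (see Madiman and Tetali 2010):
$$\sum_Gx_GD(\nu_G\|\mu_G)\le D(\nu\|\mu)/J.$$
To verify it, expand each divergence by the chain rule in a common order. Because $\mu$ is a product measure, conditioning on more of the earlier coordinates can only increase each term. Since $\mathbb ED(\nu\|\mu)=I_t$, we obtain
$$\Lambda_{t+1}-\Lambda_t\le\frac1J\Big[\frac{2s}g+\frac{Ne^{-\lambda}}{g\lambda}+\frac{I_t}\lambda\Big]. \tag{8}$$

By (7), $I_t/\lambda\le\kappa\Lambda_t$ with $\kappa=O(g^{-2})$. Iterating (8) over $JT$ steps yields
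$$\mathbb EU\le\Lambda_{JT}\le\frac{NT}g\Big(\frac{2s}N+\frac{e^{-\lambda}}\lambda\Big)e^{\kappa T}.$$
Comparison with (6) gives $\kappa T\ge\min\{\ell,\lambda\}-O(1)$. For large $C$, this proves the theorem. □

**Proof of Theorem 3, lower bounds.** Fix $d\in\{1,\dots,g\}$. Initially the *veterans* are the staff. A team is *fresh* if it has fewer than $d$ veterans at the start of its step. The idlers spoil a team exactly when it is fresh and contains an idler. After each step, the members of satisfactory fresh teams become veterans. Thus all veterans are workers.

Condition on the past teams and outcomes. Outcomes of teams that were not fresh carry no information about types. The posterior on the non-veterans is therefore their product prior, reweighted by
$$\prod_{G\text{ fresh and unsatisfactory}}\big(q+(1-q)\mathbf 1\{G\text{ contains an idler}\}\big).$$
This weight is increasing in the set of idlers. Harris's inequality (1960) states that an increasing and a decreasing function are nonpositively correlated under a product measure. So any fresh team is free of idlers with conditional probability at most $\rho=(1-p')^{g-d+1}$.

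At most $NT/g$ teams are formed in expectation. Hence at most $\rho NT/g$ fresh teams are satisfactory in expectation, and the expected number of veterans never exceeds $s+\rho NT$. Every team that is not fresh uses at least $d$ veterans. The workload rule now gives
$$\mathbb EU\le\frac{\rho NT}g+\frac{T(s+\rho NT)}d\le\frac{NT}d\Big(\frac sN+2\rho T\Big).$$
Together with (6), this implies
$$(1-p'/p)\,c_1d/g\le s/N+2\rho T.$$
For (a), take $p'=p/2$ and $d=\lceil g/2\rceil$, so that $\rho\le(1-p/2)^{g/2}$. For (b), take $p'=p(1-1/g)$ and $d=1$. The left-hand side is then $c_1/g^2$, and $\rho\le e^{p/h}h^g$. □

### Proofs of the Remaining Upper Bounds

Call a team *clean* if it contains no idler. If $N\ge2g^2/h$, a uniformly random team is clean with probability
$$\rho\ge(h-g/N)^g\ge h^g/2. \tag{9}$$
In both proofs below, $\delta>0$ is a small constant, chosen before $C$.

**Proof of Theorem 3, upper bound.** Put
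$$D_0=3\delta^{-2}\ln(g/\delta),\qquad m=\lceil2D_0Nh^{-g}/g\rceil,\qquad\Gamma=\ln(1/\delta)/(8\delta).$$
Draw a list of $m$ independent uniform teams. Retire an entry once it has failed more than $(q+\delta)n+\Gamma$ times in its $n$ uses.

In each step, choose weights $x_G\ge0$ on the unretired entries that maximize $\sum_Gx_G$ subject to $\sum_{G\ni j}x_G\le1$ for all $j$. Commission at most one entry, choosing $G$ with probability $x_G/J$, where $J=N$.

Fix in advance the noise for the successive uses of each entry. For a clean entry, Hoeffding's lemma shows that $\exp\big(8\delta(\text{failures}-(q+\delta)n)\big)$ is a supermartingale in $n$. So its noise sequence ever crosses the retirement threshold with probability at most $e^{-8\delta\Gamma}=\delta$.

A worker lies in $D=m\rho g/W\ge D_0$ clean entries in expectation. Given that an entry is clean, the Chernoff bound shows that one of its members lies in more than $(1+\delta)D$ other clean entries with probability at most $ge^{-\delta^2D/3}\le\delta$.

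Give weight $1/((1+\delta)D+1)$ to each clean entry that avoids both of these events. This solution is feasible at every step. Its expected value is at least
$$\frac{(1-2\delta)m\rho}{(1+\delta)D+1}\ge(1-4\delta)\frac Wg.$$
An entry used $n$ times fails at most $(q+\delta)n+\Gamma+1$ times. Therefore
$$\mathbb EU\ge(1-q-\delta)(1-4\delta)WT/g-m(\Gamma+1).$$
For small $\delta$, this gives (1) whenever $T\ge Ch^{-g}\ln g$. □

**Proof of Theorem 4.** Let $C_1$ be a large integer for which Theorem 1 holds with idler fraction $1-h/2$ and accuracy $\delta$. Put $m=\lceil2h^{-g}/\delta\rceil$ and $N_0=\lceil mC_1g/\delta\rceil$. For large $C$, we have $N\ge N_0$ and (9) holds.

Split the crowd uniformly at random into blocks with sizes in $[N_0,2N_0]$, and treat the blocks in parallel. For every crowd size between $C_1g$ and $2N_0$, with staff size $g$, we have $\ell=O(g)$. So a single horizon $T_1=O(g^5)$ satisfies Theorem 1 for all these sizes.

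Consider a block of size $n$, and put $w=W/N$. Choose $m$ disjoint random teams in the block as *candidates*. The events that they are clean are pairwise nonpositively correlated. By (9) and Chebyshev's inequality, some candidate is clean with probability at least $1-\delta$. Also by Chebyshev's inequality, with probability at least $1-\delta$ the remaining members of the block have worker fraction at least $w-\delta$. Condition on a choice of block and candidates with both properties.

Run $K=\lceil\delta^{-2}\ln m\rceil=O(g)$ phases of $T_1$ rounds. In each phase, let $(x_c)$ be a probability vector on the candidates, specified below. Add random non-candidates to each candidate $c$ to form disjoint crowds of sizes
$$n_c=C_1g+\lfloor(1-\delta)nx_c\rfloor.$$
These fit in the block because $mC_1g\le\delta n$. On each crowd, run Ladder for $T_1$ rounds with the candidate as its staff. All copies use $J=N$ and independent randomness. By Lemma 1, the workload rule holds even for candidates that are not clean.

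Let $U_c$ be the number of satisfactory tasks in crowd $c$ during the phase. Put $\mu_c=n_cT_1/g$ and $r_c=\min\{1,U_c/\mu_c\}$.

Suppose $c$ is clean. With probability at least $1-\delta$, its crowd has worker fraction at least $w-2\delta\ge h/2$. Given the past, the other copies' current teams are independent of its own, so seeing them only randomizes the idlers' strategy. Theorem 1 therefore applies.

The copy commissions at most one task per step. The conditional probabilities of doing so sum to at most $\mu_c$, so its task count is at most $\mu_c$ plus a martingale of variance at most $\mu_c$. Hence $\mathbb E(U_c-\mu_c)^+\le\sqrt{\mu_c}\le\delta\mu_c$. It follows that $\mathbb Er_c\ge(1-q)w-O(\delta)$ in every phase.

Choose the vectors $(x_c)$ by exponential weights (Freund and Schapire 1997). For every sequence of rewards in $[0,1]$, this rule, with a suitable learning rate, guarantees
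$$\sum_{\text{phases}}\sum_cx_cr_c\ \ge\ \max_c\sum_{\text{phases}}r_c-O(\sqrt{K\ln m}).$$
The last term is $O(\delta K)$. Moreover, $U_c\ge\mu_cr_c\ge(1-\delta)(nT_1/g)\,x_cr_c$. Removing the conditioning, the block produces at least $\big((1-q)w-O(\delta)\big)nKT_1/g$ satisfactory tasks in expectation.

Sum over the blocks and take $\delta$ small. This gives (1) with $\varepsilon/2$ in place of $\varepsilon$ at horizon $KT_1=O(g^6)$. Repeating the whole procedure gives (1) for every $T\ge2KT_1/\varepsilon$. □
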